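# Near-optimal inapproximability of clustering problems related to relaxed structural balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed correlation clustering (RCC) problem asks for a partition of a signed digraph into at most $k$ clusters with minimum relaxed imbalance. Figueiredo and Moura proved that it is NP-hard. A single cluster always leaves at most half of the arcs in violation, and we show that essentially nothing better can be guaranteed. For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex digraphs that have a perfect partition into at most $n^{\varepsilon}$ clusters from those in which every partition into at most $n^{1-\varepsilon}$ clusters violates at least a fraction $1/2-\varepsilon$ of the arcs. We also treat fixed numbers of clusters. If a perfect partition with $k\ge32$ clusters exists and $K\ge4$ clusters may be used, then the threshold between polynomial time and NP-hardness is a fraction $\Psi(\Theta(\sqrt{(\ln K)/k}))$ of violated arcs, where $\Psi$ is the Gaussian tail. The results also hold for the symmetric RCC problem. The reductions start from the recent 4-to-1 games theorem of Fei, Minzer and Wang.

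*Keywords:* Structural balance; Signed graph; Blockmodeling; Hardness of approximation; Semidefinite programming.

## 1. Introduction

Structural balance theory goes back to Heider [19], and its graph-theoretic form is due to Cartwright and Harary [4] and Davis [7]. It predicts that a group tends to split into factions, with friendly ties inside factions and hostile ties between them. Doreian and Mrvar [10] measured the distance from this state by the least weight of ties that contradict a partition. Computing this distance is the correlation clustering (CC) problem [1].

Mediators and internally hostile subgroups do not fit this picture. The relaxed structural balance of [11] accommodates them by asking only that the ties from one cluster to another, or inside one cluster, share a sign. Figueiredo and Moura [15] named the resulting optimization problem relaxed correlation clustering (RCC). They formulated it as an integer program, introduced a symmetric version, and proved that RCC is NP-hard.

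NP-hardness says little to an analyst who would accept some extra clusters and some unexplained ties. This paper determines how much these concessions help. We make three contributions. First, when the number of clusters is part of the input, they do not help: even if $n^\varepsilon$ clusters explain all ties, it is NP-hard to explain noticeably more than half of them with $n^{1-\varepsilon}$ clusters. Second, for fixed $k\geq32$ and $K\geq4$, we prove an explicit hardness bound for approximating a perfect $k$-cluster solution with $K$ clusters. Both results use the 4-to-1 games theorem [13]. Third, we give a semidefinite programming algorithm that matches the second bound up to a constant factor in $\ln K$.

Section 2 defines the problems, reviews earlier work and states the results. Section 3 presents the algorithm. Section 4 derives the hardness results from two lemmas, which are proved in Appendices A and B. Section 5 discusses consequences and remaining cases.

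## 2. Notation and problem definition

Let $D=(V,A,s)$ be a signed digraph with $n$ vertices, no loops or parallel arcs, and signs $s:A\to\{-1,1\}$. Each arc has a rational weight $w_a\ge0$, and $W=\sum_a w_a$. For $S,S'\subseteq V$, let $\Omega^+(S,S')$ and $\Omega^-(S,S')$ be the weights of the positive and of the negative arcs from $S$ to $S'$. The *relaxed imbalance* of a partition $P=\{S_1,\dots,S_l\}$ of $V$ is
$$RI(P)=\sum_{1\le i,j\le l}\min\{\Omega^+(S_i,S_j),\Omega^-(S_i,S_j)\}.$$
The *symmetric relaxed imbalance* $SRI(P)$ is defined in the same way, except that the arcs in both directions between two clusters are pooled before the minimum is taken.

**Problem 2.1 (RCC problem).** Given $D$, $w$ and $k$, find a partition $P$ into at most $k$ clusters that minimizes $RI(P)$. The minimum is denoted by $RCC(D,k)$, and the minimum of $SRI(P)$ by $SRCC(D,k)$.

Write $[k]=\{1,\dots,k\}$. A *$k$-model* is a labeling $\lambda:V\to[k]$ together with a matrix $M\in\{-1,1\}^{k\times k}$. It *violates* the arc $(i,j)$ if $s(i,j)\ne M(\lambda(i),\lambda(j))$.

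**Remark 2.2.** $RCC(D,k)$ is the least weight violated by a $k$-model, and $SRCC(D,k)$ is the least weight violated by a $k$-model with symmetric $M$. In particular, $RCC(D,k)\le SRCC(D,k)\le W/2$ and $RCC(D,n)=0$.

The NP-hardness proof in [15, Lemma 2.4] reduces from the CC problem, using heavy arcs and a value of $k$ that grows with the instance. The CC problem has an $O(\log n)$-approximation [8], and its instances of value zero are easy to recognize [7]. Other work on RCC has concentrated on exact methods and local search [2, 25, 28].

More is known about related matrix problems. Wulff et al. [30] proved NP-hardness for monochromatic bi-clustering, a bipartite analogue of RCC. Gap results for real low-rank completion appear in [6, 18]. The closest results are the reductions from graph coloring of Bulteau et al. [3] and Eiben et al. [12]. In our language, each edge of a graph becomes a new vertex that receives a positive arc from one end and a negative arc from the other. Together with [13, Corollary 1.7], this shows that it is NP-hard to distinguish $RCC(D,3)=0$ from $RCC(D,K)>0$, for every fixed $K\ge3$. However, a random coloring shows that all these instances have $RCC(D,K)\le W/(2K)$. We know of no earlier gap for RCC that approaches the trivial bound $W/2$.

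Our main result reaches that bound. By Remark 2.2, it applies to both versions of the problem, as does Theorem 2.4.

**Theorem 2.3.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish between the following cases for a signed digraph with unit weights:*

1. $SRCC(D,\lfloor n^{\varepsilon}\rfloor)=0$;
2. $RCC(D,\lfloor n^{1-\varepsilon}\rfloor)\ge(1/2-\varepsilon)|A|$.

Remark 2.2 shows that the constant $1/2$ and the exponent $1$ are best possible. Applying the theorem with $\varepsilon/2$ gives the following consequence. Unless P = NP, no polynomial algorithm always returns at most $kn^{1-\varepsilon}$ clusters with $RI(P)\le\alpha\,RCC(D,k)+(1/2-\varepsilon)W$, whatever the factor $\alpha=\alpha(n)$.

Throughout, $Z$ is a standard normal variable, $\Psi(x)=\Pr[Z\ge x]$ and $x_+=\max\{x,0\}$.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for all fixed $k\ge32$ and $K\ge4$, it is NP-hard to distinguish between the following cases for a signed digraph with unit weights:*

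1. $SRCC(D,k)=0$;
2. $RCC(D,K)\ge\Psi\big(C\sqrt{(\ln K)/k}\big)\,|A|$.

*For $k\ge64$ one may take $C=14$.*

**Theorem 2.5.** *For all fixed $k\ge1$ and $K\ge4$, a randomized polynomial algorithm finds a partition $P$ into at most $K$ clusters with*
$$\mathbb E\,RI(P)\le 2\,RCC(D,k)+\Psi\big(0.3\sqrt{(\ln K)/k}\big)\,W .$$
*The same holds for $SRI$ and $SRCC$. Moreover, the two cases of Theorem 2.4 can be distinguished in deterministic polynomial time if $C$ is replaced by $0.3$.*

Two special cases illustrate these bounds for digraphs with $RCC(D,k)=0$ and $k\geq 32$. With $K=k$, the threshold fraction of violated arcs is $1/2-\Theta(\sqrt{(\ln k)/k})$. To bring the fraction down to $\delta\le1/4$, the threshold number of clusters is $(1/\delta)^{\Theta(k)}$.

## 3. A semidefinite programming formulation

We associate unit vectors $u_i,v_i$ with each vertex and a slack $\xi_a$ with each arc:
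$$
\begin{aligned}
\text{minimize }\ &\sum_{a\in A}w_a\xi_a\\
\text{subject to }\ &s(a)\langle u_i,v_j\rangle\ge(1-\xi_a)/\sqrt k, &&\forall a=(i,j)\in A,\\
&\|u_i\|=\|v_i\|=1,\quad \xi_a\ge0, &&\forall i\in V,\ a\in A .
\end{aligned}
$$
Given a $k$-model, let $u_i$ be the coordinate vector of index $\lambda(i)$, and let $v_j$ be column $\lambda(j)$ of $M/\sqrt k$. Set $\xi_a=2$ on violated arcs and $\xi_a=0$ elsewhere. This solution is feasible, so the optimum is at most $2\,RCC(D,k)$.

We round with several random hyperplanes [16, 22] and predict signs by a vote, in the manner of the inner product protocol of [24]. The analysis needs an elementary estimate.

**Lemma 3.1.** *Let $t$ be odd, $t'=\max\{t-1,1\}$ and $0\le\delta\le1/2$. If $t$ independent votes are each correct with probability at least $1/2+\delta$, then their majority is wrong with probability at most $\Psi(2\delta\sqrt{t'})$.*

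*Proof.* For $t=1$, use $\Psi(2\delta)\ge1/2-2\delta/\sqrt{2\pi}\ge1/2-\delta$. For $t=2h+1\ge3$, the error probability is at most the probability that the median of $t$ uniform points of $[-1/2,1/2]$ exceeds $\delta$. The median has density proportional to $(1-4y^2)_+^h$. The ratio of this function to $e^{-4hy^2}$ is nonincreasing in $|y|$. Hence the absolute value of the median is stochastically dominated by $|Z|/\sqrt{8h}$, and the claim follows by symmetry. $\square$

*Proof of Theorem 2.5.* Put $\Delta=\sqrt{(\ln K)/k}$ and fix $0<\zeta<\Psi(0.3\Delta)-\Psi(0.31\Delta)$. Compute a feasible solution within $\zeta W$ of the optimum. Let $t$ be the largest odd integer with $4^t\le K$. Then $\ln K<(t+2)\ln4\le3t'\ln4$, which gives
$$\frac{2\sqrt{t'}}{\pi\sqrt k}\ge0.31\Delta .$$

Draw $t$ independent random hyperplanes through the origin. Let $\alpha_i,\beta_i\in\{-1,1\}^t$ record the sides on which $u_i$ and $v_i$ lie. Label vertex $i$ by $(\alpha_i,\beta_i)$, and predict the sign of $\langle\alpha_i,\beta_j\rangle$ for the arc $(i,j)$. This is a $4^t$-model.

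Consider an arc $a=(i,j)$ with $\xi_a\le1$. Each hyperplane votes for $s(a)$ with probability
$$\frac12+\frac{\arcsin(s(a)\langle u_i,v_j\rangle)}{\pi}\ge\frac12+\frac{1-\xi_a}{\pi\sqrt k}.$$
By Lemma 3.1 and the convexity of $\Psi$ on $[0,\infty)$, the arc is violated with probability at most
$$\Psi(0.31(1-\xi_a)\Delta)\le\Psi(0.31\Delta)+\xi_a .$$
The bound on the right also holds when $\xi_a>1$. Summing over the arcs proves the first claim.

For the symmetric version, add the constraints $s(a)\langle u_j,v_i\rangle\ge(1-\xi_a)/\sqrt k$. The solution built from a symmetric model satisfies them. After rounding, symmetrize the matrix by keeping one of the two entries for each unordered pair of labels, chosen by a fair coin. Both predictions obey the bound above, so their mixture does too.

Finally, if $RCC(D,k)=0$, the computed objective value is at most $\zeta W$. Whenever it is at most $\zeta W$ and $W>0$, the rounding shows that $RCC(D,K)<\Psi(0.3\Delta)W$. This gives the deterministic test. $\square$

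## 4. Hardness of relaxed structural balance

Call $D$ a *two-mode digraph* if it has unit weights, its vertices split into *rows* $X$ and *columns* $Y$, every arc goes from a row to a column, and all rows have the same positive out-degree. For $g:Y\to[-1,1]$, the *bias* $b(x,g)$ of a row $x$ is the average of $s(x,y)g(y)$ over the arcs leaving $x$. Expectations over $x$ are uniform on $X$.

**Lemma 4.1.** *Let $D$ be a two-mode digraph. If $\mathbb E_x(b(x,g)-\theta)_+\le\xi$ for all $g:Y\to\{-1,1\}$, then $RCC(D,K)\ge\frac12(1-\theta-K\xi)|A|$.*

*Proof.* Given a $K$-model, put $g_c(y)=M(c,\lambda(y))$ for $c\in[K]$. The model violates a fraction $(1-b(x,g_{\lambda(x)}))/2$ of the arcs leaving $x$. Now average the inequality $b(x,g_{\lambda(x)})\le\theta+\sum_c(b(x,g_c)-\theta)_+$ over $x$. $\square$

The next lemma is the core of the paper. It is proved in Appendix A.

**Lemma 4.2.** *For every power of two $q\ge16$ there is $\kappa_q>0$, with $\kappa_q^2\le97/(4q)$ when $q\ge32$, that has the following property. Put $\varphi(z)=1-2\Psi(\kappa_qz)$. For all fixed $\theta\in[0,1)$ and $\eta>0$, it is NP-hard to distinguish two-mode digraphs satisfying (i) from those satisfying (ii):*

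*(i) $SRCC(D,2q)=0$;*

*(ii) $\mathbb E_x(b(x,g)-\theta)_+\le\mathbb E(\varphi(Z)-\theta)_++\eta$ for all $g:Y\to\{-1,1\}$.*

### 4.1. A fixed number of clusters

*Proof of Theorem 2.4.* Let $q$ be the power of two with $2q\le k<4q$. If $k\ge64$, then $2\kappa_q^2<194/k<14^2/k$. Otherwise $q=16$ and $\sqrt{2k}<12$. Hence
$$\kappa_q\sqrt2<C/\sqrt k \tag{1}$$
holds with $C=\max\{14,12\kappa_{16}\}$, and with $C=14$ when $k\ge64$.

Choose $a>0$ with $\Psi(a)=1/K$, and apply Lemma 4.2 with $\theta=\varphi(a)$. In case (i), $SRCC(D,k)=0$.

For case (ii), put $m=\mathbb E[Z\mid Z\ge a]$. Jensen's inequality gives $e^{m^2}\le\mathbb E[e^{mZ}\mid Z\ge a]\le Ke^{m^2/2}$, so $m\le\sqrt{2\ln K}$. The function $\varphi$ is increasing, and it is concave on $[0,\infty)$. Therefore
$$\theta+K\,\mathbb E(\varphi(Z)-\theta)_+=\mathbb E[\varphi(Z)\mid Z\ge a]\le\varphi(\sqrt{2\ln K}).$$
Lemma 4.1 now yields
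$$RCC(D,K)\ge\big(\Psi(\kappa_q\sqrt{2\ln K})-K\eta/2\big)|A| .$$
Since (1) is strict, a small enough constant $\eta$ completes the proof. $\square$

### 4.2. A growing number of clusters

We amplify the gap by concatenating rows. This follows the product approach to chromatic number of Feige and Kilian [14] and its derandomization by Zuckerman [31]. We need a variant of Zuckerman's disperser that controls the fraction of coordinates falling into prescribed sets. It is proved in Appendix B by his method.

**Lemma 4.3.** *For every $\theta\in(0,1/2)$ there is an integer $J$ such that, for every integer $h\ge4/\theta$, there is a constant $c$ with the following property. Given a set $X$ with $|X|\ge2$ and an integer $\nu\ge c\log_2|X|$, one can compute in time $2^{O(\nu)}$ an integer $1\le t\le J\nu/h$ and a list of $2^\nu$ sequences in $X^t$. For all $B_1,\dots,B_t\subseteq X$ of density at most $4^{-h}$, fewer than $2^{\theta\nu}$ members of the list have $x_i\in B_i$ for more than $3\theta t$ indices $i$.*

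*Proof of Theorem 2.3.* Put $\theta=\varepsilon/5$ and take $J$ from Lemma 4.3. Choose a power of two $q\ge32$ so large that $h=\lfloor\theta^2q/100\rfloor$ satisfies
$$h\ge4/\theta,\qquad \theta^{-1}e^{-\theta^2q/49}\le4^{-h},\qquad J\log_2(2q)/h\le\varepsilon/2. \tag{2}$$
Let $D_0$ be an instance from Lemma 4.2 with parameters $q$, $\theta$ and $\eta=\frac12e^{-\theta^2q/49}$. Let $X$ and $Y$ be its rows and columns.

Take $\nu=\lceil c'\log_2(|X|+|Y|)\rceil$ for a large constant $c'$, put $N=2^\nu$, and compute the list of Lemma 4.3. The digraph $D$ has one row for each member $(x_1,\dots,x_t)$ of the list, and its columns are $[t]\times Y$. For each $i$ and each arc $(x_i,y)$ of $D_0$, this row sends an arc of the same sign to $(i,y)$. Then $D$ is a two-mode digraph of polynomial size. For $c'$ large enough,
$$N\le n\le2N,\qquad 2qt\le N^{\varepsilon/2},\qquad 2N^{-4\varepsilon/5}\le\varepsilon .$$

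Suppose that $D_0$ satisfies (i), with labeling $\lambda$. Label each row of $D$ by $(\lambda(x_1),\dots,\lambda(x_t))$ and each column by $(i,\lambda(y))$, keeping row labels distinct from column labels. The labels determine the sign of every arc. No arc goes from a column to a row, so the matrix can be taken symmetric. By (2), the number of labels is at most
$$(2q)^t+2qt\le2N^{\varepsilon/2}\le n^\varepsilon .$$

Suppose that $D_0$ satisfies (ii). Since $\varphi\le1$, and $\varphi(z)\le\kappa_qz$ for $z\ge0$, we have
$$\mathbb E(\varphi(Z)-\theta)_+\le\Psi(\theta/\kappa_q)\le\tfrac12e^{-\theta^2q/49}.$$
Fix $g:[t]\times Y\to\{-1,1\}$ and put $B_i=\{x\in X:b(x,g(i,\cdot))>2\theta\}$. By Markov's inequality and (2), each $B_i$ has density at most $4^{-h}$.

The bias of a row of $D$ is the average over $i$ of $b(x_i,g(i,\cdot))$. By Lemma 4.3, it is at most $2\theta+3\theta=\varepsilon$ for all but $N^\theta$ rows. Thus Lemma 4.1 applies to $D$ with threshold $\varepsilon$ and $\xi=N^{\theta-1}$. For $K\le n^{1-\varepsilon}$ we have $K\xi\le2N^{-4\varepsilon/5}\le\varepsilon$, and so $RCC(D,K)\ge(1/2-\varepsilon)|A|$. $\square$

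## 5. Concluding remarks

Relaxing structural balance turns a problem with a logarithmic approximation into one for which, in the worst case, no polynomial algorithm does much better than a single cluster, unless P = NP.

The results also limit the strengthening of formulations proposed in [15]. Consider any nonnegative lower bound on $RCC(D,k)$ that is computable in polynomial time, such as an LP relaxation with efficiently separable cuts. Unless P = NP, for every fixed $k\ge32$ this bound equals zero on some instances whose optimum is at least $(1/2-O(\sqrt{(\ln k)/k}))|A|$.

Some restriction on $k$ is needed in Theorem 2.4, because deciding whether $RCC(D,2)=0$ amounts to solving one 2-SAT instance for each of the 16 matrices $M$. We have not proved the bound for $3\le k\le31$. The constant 32 comes from the use of 4-to-1 games, and the 2-to-1 games theorem announced in [27] offers a way to lower it. The exact constant inside $\Psi$ also remains open. Finally, our hard instances omit most pairs of vertices, so the lower bounds do not cover complete signed digraphs.

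## Appendix A

We prove Lemma 4.2. The framework is the long-code reduction from $d$-to-1 games of [9, 17], with the averaging over neighbors used in [23]. Hadamard matrices were used for related gaps in [5, 21]. The ingredients specific to our problem are a coupling of points and hyperplanes, which keeps the imbalance exactly zero, and the bound (5) on the biases.

### A.1. Two known results

A *4-to-1 game* consists of a bipartite multigraph $(U,U',E)$ and, for each edge $e$, a map $\pi_e:[4L]\to[L]$ whose fibers have size four. An assignment $\ell$ gives labels in $[L]$ to $U$ and labels in $[4L]$ to $U'$. It satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges satisfied by an assignment.

**Theorem A.1** (Fei, Minzer and Wang [13, Theorem 1.6]). *For every $\delta>0$, it is NP-hard to distinguish 4-to-1 games of value 1 from those of value at most $\delta$, with $L$ bounded in terms of $\delta$.*

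The *correlation* of a pair $(r,z)$ of finite random variables is the supremum of $\mathbb E[h(r)f(z)]$ over functions of mean zero and variance one. Equivalently, it is the norm of either conditional expectation operator on functions of mean zero. For a function $f$ on a product space, $\mathrm{Inf}_l(f)$ is the expected variance of $f$ when all coordinates except the $l$-th are fixed.

**Theorem A.2** (Mossel [26, Theorem 1.14 and Proposition 1.15]). *Let $\mu$ be a distribution on a product of two finite sets, with correlation at most $\rho<1$. For every $\eta'>0$ there is $\tau>0$ such that the following holds for all $L$. Let $(r,z)\sim\mu^{\otimes L}$, and let $h(r)$ and $f(z)$ take values in $[0,1]$, with $\mathrm{Inf}_l(f)\le\tau$ for all $l$. Define $\alpha,\beta\in[-\infty,\infty]$ by $\mathbb Eh=\Psi(\alpha)$ and $\mathbb Ef=\Psi(\beta)$. Then*
$$\Pr[Z\ge\alpha,\ Z'\le-\beta]-\eta'\ \le\ \mathbb E[h(r)f(z)]\ \le\ \Pr[Z\ge\alpha,\ Z'\ge\beta]+\eta',$$
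*where $Z,Z'$ are jointly normal standard variables with covariance $\rho$.*

### A.2. A coupling of points and hyperplanes

Let $\Sigma$ be the vector space $\mathbb F_2^{\log_2 q}$, and put $\chi_a(c)=(-1)^{a\cdot c}$. Let $H=\{\pm\chi_a:a\ne0\}$, so that $|H|=2(q-1)$.

Define a distribution $\mu$ on $H\times\Sigma^4$ as follows. Choose $z=(z_1,\dots,z_4)$ uniformly. Then choose $r$ uniformly from
$$H(z)=\{r\in H:r(z_1)=\dots=r(z_4)=1\}.$$
Each nonzero $a$ orthogonal to the three differences $z_j-z_1$ gives one element of $H(z)$. Hence $|H(z)|\ge q/8-1\ge1$. The affine group of $\Sigma$ preserves $\mu$ and acts transitively on $H$, so $r$ is uniform on $H$.

**Lemma A.3.** *The correlation of $\mu$ is less than 1, and its square is at most $8(q-1)/(q-8)^2$.*

*Proof.* If the correlation were 1, some nonconstant function of $r$ would equal a function of $z$ on the support of $\mu$. Taking $z=(c,c,c,c)$ shows that this function has the same value at $r$ and $r'$ whenever $r(c)=r'(c)=1$ for some $c$. Such a point $c$ exists unless $r'=-r$. Since $|H|>2$, the function is constant, a contradiction.

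Now let $f:H\to\mathbb R$ have mean zero. For uniform $c$, the probability that $r(c)=r'(c)=1$ is $1/2$ if $r'=r$, is $0$ if $r'=-r$, and is $1/4$ otherwise. Taking fourth powers and using $\sum_rf(r)=0$, we get
$$\mathbb E_z\Big(\sum_{r\in H(z)}f(r)\Big)^2=\frac{15}{256}\sum_rf(r)^2-\frac1{256}\sum_rf(r)f(-r)\le\frac{q-1}{8}\,\mathbb Ef^2 .$$
Dividing by $(q/8-1)^2$ bounds $\mathbb E_z(\mathbb E[f\mid z])^2$ as required. $\square$

For $q=16$, let $\rho\in(0,1)$ be any upper bound on the correlation. For $q\ge32$, let $\rho^2=8(q-1)/(q-8)^2<1$. Define $\kappa_q=\rho/\sqrt{1-\rho^2}$. For $q\ge32$,
$$\kappa_q^2=\frac{8(q-1)}{q^2-24q+72}\le\frac{97}{4q},$$
because $65q^2-2296q+6984\ge0$ in this range.

### A.3. Proof of Lemma 4.2

Put $\eta'=\eta/5$ and $\gamma=(1-\rho)\eta'/4$, assuming without loss of generality that $\eta<1$. Take $\tau$ from Theorem A.2. We reduce from Theorem A.1 with $\delta=\gamma\tau\eta'$. We first give each row a probability distribution on signed columns, and at the end we replace these distributions by arcs of unit weight.

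**Construction.** For each edge $e$, fix a bijection $\iota_e:[4L]\to[L]\times[4]$ whose first component is $\pi_e$. For $z\in(\Sigma^4)^L$, define $z^e\in\Sigma^{4L}$ by $z^e_j=z_{\iota_e(j)}$.

The rows are $X_0=E\times H^L$ and the columns are $Y_0=U'\times\Sigma^{4L}$. Let $x=(e_0,r)$ be a row, and let $u$ be the end of $e_0$ in $U$. The distribution of $x$ is generated in three steps.

1. Choose a uniform edge $e=(u,v)$ at $u$ and a uniform sign $\sigma$.
2. Independently for each $l\in[L]$, draw $z_l\in\Sigma^4$ from $\mu$ conditioned on its first component being $\sigma r_l$.
3. Output the column $y=(v,z^e)$ with sign $\sigma$.

For $g:Y_0\to[-1,1]$, write $b_0(x,g)=\mathbb E[\sigma g(y)]$.

**Games of value 1.** Let $\ell$ satisfy every edge. We use the $2q$ labels $\Sigma\times\{-1,1\}$ and the symmetric matrix
$$M\big((a,\omega),(c,\omega')\big)=\omega\omega'\chi_a(c).$$
Give the row $(e_0,r)$ the label $(a,\omega)$ for which $r_{\ell(u)}=\omega\chi_a$. Give the column $(v,c)$ the label $(c_{\ell(v)},1)$.

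Since $\pi_e(\ell(v))=\ell(u)$, the point $z^e_{\ell(v)}$ is one of the four points of $z_{\ell(u)}$. Hence $\sigma r_{\ell(u)}(z^e_{\ell(v)})=1$. The model therefore predicts $\sigma$ for every possible output of every row.

**Games of value at most $\delta$.** Fix $g:Y_0\to[-1,1]$. Write $g_v=g(v,\cdot)$ and
$$G_u(z)=\mathbb E_{e=(u,v)}\,g_v(z^e),$$
where $e$ is a uniform edge at $u$. Let $TF(r)=\mathbb E[F(z)\mid r]$ under $\mu^{\otimes L}$. Then
$$b_0((e_0,r),g)=\tfrac12\big(TG_u(r)-TG_u(-r)\big).$$

*Smoothing.* For a function $F$ of $4L$ coordinates in $\Sigma$, let $\tilde F$ be its expectation when each coordinate is independently resampled with probability $\gamma$. This multiplies a Fourier character involving $j$ coordinates by $(1-\gamma)^j$. It commutes with permutations of the coordinates, so $\tilde G_u(z)=\mathbb E_e\,\tilde g_v(z^e)$.

For $S\subseteq[L]$, let $F_S$ be the part of the Fourier expansion of $F$ that involves exactly the blocks $z_l$ with $l\in S$. The operator $T$ is a tensor power of an operator that fixes constants and maps functions of mean zero to functions of mean zero with norm at most $\rho$. Hence the functions $TF_S$ are orthogonal and $\|TF_S\|_2\le\rho^{|S|}\|F_S\|_2$. Also, $\|(F-\tilde F)_S\|_2\le4\gamma|S|\,\|F_S\|_2$. Using $j\rho^j\le1/(1-\rho)$ and $\|G_u\|_2\le1$, we obtain
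$$\|TG_u-T\tilde G_u\|_2\le\frac{4\gamma}{1-\rho}=\eta'. \tag{3}$$

*Influential vertices.* Call $u$ *influential* if $\mathrm{Inf}_l(\tilde G_u)>\tau$ for some block $l$, and assign such a label $l$ to $u$. Label the other vertices of $U$ arbitrarily. Since $j(1-\gamma)^{2j}\le1/\gamma$ for all $j\geq0$, the influences of $\tilde g_v$ sum to at most $1/\gamma$. We can therefore label each $v\in U'$ at random, using each $j\in[4L]$ with probability at least $\gamma\,\mathrm{Inf}_j(\tilde g_v)$.

Influence is convex, and the influence of a block is at most the sum of the influences of its coordinates. So a random edge at an influential vertex $u$ is satisfied with probability at least
$$\gamma\,\mathbb E_{e=(u,v)}\sum_{j\in\pi_e^{-1}(l)}\mathrm{Inf}_j(\tilde g_v)\ge\gamma\,\mathrm{Inf}_l(\tilde G_u)>\gamma\tau .$$
As the game has value at most $\delta$, it follows that
$$\Pr_{e_0}[u\text{ is influential}]\le\delta/(\gamma\tau)=\eta'. \tag{4}$$

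*The other vertices.* Suppose that $u$ is not influential. Put $\tilde b(r)=\frac12(T\tilde G_u(r)-T\tilde G_u(-r))$. Let $h$ be the indicator of $\{\tilde b>\theta\}$, and let $f=(1+\tilde G_u)/2$. The functions $h(r)$ and $h(-r)$ have the same mean. Applying the upper bound of Theorem A.2 to the first and the lower bound to the second gives
$$
\begin{aligned}
\mathbb E[h\tilde b]&=\mathbb E[h(r)f(z)]-\mathbb E[h(-r)f(z)]\\
&\le\Pr[Z\ge\alpha,\ Z'\ge\beta]-\Pr[Z\ge\alpha,\ Z'\le-\beta]+2\eta'.
\end{aligned}
$$
With $\beta'=\beta/\sqrt{1-\rho^2}$,
$$\Pr[Z'\ge\beta\mid Z]-\Pr[Z'\le-\beta\mid Z]=\Psi(\beta'-\kappa_qZ)-\Psi(\beta'+\kappa_qZ).$$
For $Z\le0$, this difference is nonpositive. For $Z>0$, it is at most the largest Gaussian measure of an interval of length $2\kappa_qZ$, which is $\varphi(Z)$. Subtracting $\theta\,\mathbb Eh=\theta\Pr[Z\ge\alpha]$ and using $\theta\geq0$, we obtain
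$$\mathbb E_r(\tilde b(r)-\theta)_+\le\mathbb E\big[\mathbf 1_{Z\ge\alpha}(\varphi(Z)_+-\theta)\big]+2\eta'\le\mathbb E(\varphi(Z)-\theta)_++2\eta'. \tag{5}$$

For an influential vertex, the left side of (5) is at most 1. The map $b\mapsto(b-\theta)_+$ is 1-Lipschitz, so (3), (4) and (5) give
$$\mathbb E_{x\in X_0}(b_0(x,g)-\theta)_+\le\mathbb E(\varphi(Z)-\theta)_++4\eta'. \tag{6}$$

**Unit weights.** Choose a prime $p$ of polynomial size with $2|Y_0|/p+p^{-1/2}\le\eta'$. For each $x\in X_0$, round its probabilities up or down to multiples of $1/p$ so that they still sum to one. This gives a list $(y_{x,j},\sigma_{x,j})_{j\in\mathbb F_p}$ of possible outputs of $x$. The rounding changes each bias by at most $2|Y_0|/p$.

The final digraph has rows $X=X_0\times\mathbb F_p^2$ and columns $Y=Y_0\times\mathbb F_p$. For every $i\in\mathbb F_p$, the row $(x,a,a')$ sends an arc of sign $\sigma_{x,a+a'i}$ to $(y_{x,a+a'i},i)$. These $p$ arcs have distinct heads, so the result is a two-mode digraph. Since $q$ and $L$ are bounded, it is built in polynomial time.

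If the game has value 1, let every copy inherit the label of its original. No arc is violated, and (i) holds.

If the game has value at most $\delta$, take $g:Y\to\{-1,1\}$ and put $\bar g(y)=\mathbb E_i\,g(y,i)$. For fixed $x$ and uniform $(a,a')$, the indices $a+a'i$ are uniform and pairwise independent. Hence $b((x,a,a'),g)$ has variance at most $1/p$. Its mean is $\mathbb E_j[\sigma_{x,j}\bar g(y_{x,j})]$, which is within $2|Y_0|/p$ of $b_0(x,\bar g)$. Consequently,
$$\mathbb E_{a,a'}\big|b((x,a,a'),g)-b_0(x,\bar g)\big|\le\eta' .$$
Applying (6) to $\bar g$ proves (ii). $\square$

## Appendix B

We prove Lemma 4.3 by composing a condenser with an expander walk, as in [31]. A distribution has *min-entropy* at least $m$ if every point has probability at most $2^{-m}$.

**Theorem B.1** (Raz [29]; see also [31]). *For all $\theta,\beta\in(0,1/2)$ there are an integer $J$ and polynomial-time computable maps $\Gamma:\{0,1\}^\nu\times[J]\to\{0,1\}^m$, with $m=\Omega(\nu)$, such that the following holds for large $\nu$. If $z$ has min-entropy at least $\theta\nu$, and $j$ is uniform and independent of $z$, then $\Gamma(z,j)$ is within total variation distance $\theta$ of a distribution with min-entropy at least $(1-\beta)m$.*

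The image of $\Gamma$ has at most $J2^\nu$ points, so $m\le2\nu$ for large $\nu$.

We also use the Margulis–Gabber–Galil graphs [20, Section 8]. For every $R$, these are explicit 8-regular multigraphs on $\mathbb Z_R^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.

*Proof of Lemma 4.3.* Apply Theorem B.1 with $\beta=\theta/80$. The resulting $J$ depends only on $\theta$.

Put $R=|X|$ and identify $X$ with $\mathbb Z_R$. Let $Q$ be the transition matrix of the $6h$-th power of the expander. One step of this power takes $18h$ bits to describe. Since $(5\sqrt2/8)^6<1/2$, the nontrivial eigenvalues of $Q$ have absolute value at most $2^{-h}$.

A string of $m$ bits describes a walk of $l=\lfloor m/(18h)\rfloor$ steps from a fixed vertex. Recording the first coordinate after each step gives a sequence in $X^l$. For each $z\in\{0,1\}^\nu$, concatenate the sequences given by $\Gamma(z,1),\dots,\Gamma(z,J)$. This defines the list, with $t=Jl\le J\nu/h$. We choose $c$ so large that Theorem B.1 applies and
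$$hl\ge m/20,\qquad JR\,2^{-\beta m}\le\theta .$$

Fix $B_1,\dots,B_t$, and let $\Pi_i$ be the coordinate projection onto $B_i\times\mathbb Z_R$. Splitting $Q$ into its action on constants and on their orthogonal complement gives
$$\|\Pi_iQ\|\le\sqrt{4^{-h}}+2^{-h}=2^{1-h}.$$
The starting distribution has Euclidean norm 1, and the all-ones vector has norm $R$. Hence a random walk hits its prescribed sets at all times in a given set $I$ with probability at most $R\,2^{(1-h)|I|}$. By a union bound over $I$, for each of the $J$ segments, the probability of more than $\theta l$ hits is at most
$$R\,2^{l+(1-h)\theta l}\le R\,2^{-\theta hl/2}\le R\,2^{-2\beta m}.$$
Here we used $\theta h\ge4$.

Let $S\subseteq\{0,1\}^m$ consist of the strings that have more than $\theta l$ hits for the sets of at least one segment. Then $|S|\le JR\,2^{(1-2\beta)m}$. Every distribution with min-entropy at least $(1-\beta)m$ therefore gives $S$ probability at most $\theta$.

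Call $z$ *exceptional* if $\Gamma(z,j)\in S$ for more than $2\theta J$ values of $j$. Suppose that at least $2^{\theta\nu}$ strings were exceptional. Theorem B.1, applied to a uniform exceptional string, would give $\Pr[\Gamma(z,j)\in S]\le2\theta$, a contradiction. Thus fewer than $2^{\theta\nu}$ strings are exceptional. Every other string has at most $2\theta Jl+\theta Jl=3\theta t$ hits. $\square$
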